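# On the Existence of Stable Classes and Stable Models of Finite-Valued Normal Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normal logic program may have no stable model. The usual remedies are to add truth values, or to accept oscillations of the Gelfond–Lifschitz operator, which leads to stable classes. We determine exactly when these remedies work for all programs, including those with an infinite Herbrand base. We assume that there are finitely many truth values and that rules with the same head are combined by a semilattice join. Rule bodies may contain truth values, monotone positive connectives, and arbitrary default connectives. Call a unary truth function a *Liar* if it sends some set of truth values into its complement, and the complement into the set. We prove that every program has a strict stable class of size dividing $k$ iff no Liar is definable with its variable at a uniform depth of default connectives divisible by $k$. A dichotomy follows. Either some finite program with a function symbol has no stable class, or there is a computable exponent $\alpha$ such that every program has a strict stable class of size $1,2,4,\dots,$ or $2^\alpha$. Every exponent occurs as the least one. Moreover, all programs have stable models iff all programs have supported classes iff no Liar is definable at all. The proofs rest on a new fixed point theorem, which needs no monotonicity and is obtained by minimizing over a restricted family of trap spaces.

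## 1 Introduction

The two-valued semantics of a Normal Logic Program (NLP) is usually given by its *supported models*, i.e., the models of its completion [3], or by its *stable models* [7]. Both can fail to exist, as the rule $p\leftarrow{\sim}p$ shows.

One response is to enlarge the set of truth values. With three values, every program has a supported model and a stable model [6, 18]. This has been extended to bilattices and to approximating operators [4], and to stratified forms of monotonicity [5]. These are sufficient conditions, and they go back to Kripke's use of an information order [14]. Such an order is not necessary, as Gupta and Martin observed for an extension of weak Kleene logic [9]. Gupta and Belnap [8] therefore asked which valuation schemes have the fixed point property. Martínez Fernández [16] solved the propositional form of this problem for three values. Infinite programs add a further difficulty, because infinite disjunctions produce paradoxes without any circularity [17, 22].

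A second response is dynamical. A *stable class* [1] (resp. *supported class* [11]) is a non-empty set of interpretations that the Gelfond–Lifschitz operator (resp. the immediate consequence operator) maps onto itself. Baral and Subrahmanian proved that every two-valued program has a stable class with at most two elements [1]. Their proof depends on negation being antitone. Trinh, Soliman, Fages and Benhamou [21] recently defined *trap spaces* for arbitrary NLPs, and proposed them as a common tool for proving that model-theoretic and dynamical semantics are consistent.

In this paper, we carry out this proposal for all finite spaces of truth values in which rules are combined by a semilattice join. We obtain necessary and sufficient conditions for both kinds of semantics.

- Every program has a strict stable class of size dividing $k$ iff no Liar has a depth divisible by $k$ (Theorem 4.1). The theorem of [1] is the case of two values and $k=2$.
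- If every program has a stable class, then every program has a strict one whose size is a power of two, with a bound that depends only on the truth space (Theorem 5.1).
- Every program has a stable model iff every program has a supported class iff no Liar is definable (Theorem 5.2).

Thus the Liar is the only obstruction, even for infinite programs. We do not assume that conjunction is a lattice meet, that negation is antitone, or that an information order exists. The results also correct the assertion in [11, 21] that every two-valued NLP has a supported class (see Section 5).

A minimal trap space need not be a model, even when all programs have models. Our main new tool is a family of trap spaces, called *firm*, that avoids this defect. Several earlier ideas enter the proof. Shrinking a minimal invariant set to its center is Kirk's argument [13], extended to binary relational systems in [12]. The search for a relation with a center follows Rosenberg [20]. The interplay between centers and upward closed sets is modeled on absorption theory [2, 23], and the use of maps with minimal image comes from tame congruence theory [10]. Our programs without classes adapt McGee's paradox [17]. All the steps that we need are proved here.

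Section 2 fixes the setting. Section 3 introduces firm trap spaces and the fixed point theorem. Section 4 relates Liars to stable classes. Section 5 gives the existence results, and Section 6 concludes. The proofs are collected in Appendix A.

## 2 Preliminaries

### 2.1 Normal Logic Programs over a Truth Space

**Definition 2.1.** A *truth space* $\mathbf L$ consists of:

- a finite join-semilattice $(L,\vee)$ with order $\le$ and least element $0$;
- a finite set of $\le$-monotone operations on $L$ that includes $\vee$, called the *positive connectives*;
- a finite set of arbitrary operations on $L$, called the *default connectives*.

All connectives have finite arity. The meet of $(L,\le)$ need not be a connective.

Let $B$ be a set of atoms, of any cardinality. A *literal* is an expression $\nu(a_1,\dots,a_r)$, where $\nu$ is a default connective and the $a_i$ are atoms. A *body* is built from atoms, literals and elements of $L$ by finitely many positive connectives. A *program* over $\mathbf L$ is a set of rules $a\leftarrow\varphi$, where $a\in B$ and $\varphi$ is a body. A first-order program is identified with its ground instantiation, so an atom may be the head of infinitely many rules.

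### 2.2 Models and Classes

An *interpretation* is a map $I\in L^B$. For a program $P$, let
$$T_P(I)(a)=\bigvee\{I(\varphi)\mid (a\leftarrow\varphi)\in P\}.$$
The *reduct* $P^I$ is obtained by replacing each literal with its value under $I$. The operator $T_{P^I}$ is monotone, and $F_P(I)$ denotes its least fixed point. A *stable* (resp. *supported*) *model* is a fixed point of $F_P$ (resp. $T_P$). Every stable model is supported.

**Definition 2.2** ([1, 11]). A *stable* (resp. *supported*) *class* of $P$ is a non-empty set $S$ of interpretations with $F_P(S)=S$ (resp. $T_P(S)=S$). It is *strict* iff it contains no smaller class of the same kind.

An *orbit* of an operator $F$ is a sequence $(I_t)_{t\in\mathbb Z}$ with $I_{t+1}=F(I_t)$. Every member of a class lies on an orbit. The finite strict classes are exactly the cycles of the operator. Hence $P$ has a strict stable class of size dividing $k$ iff $F_P^k$ has a fixed point.

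**Example 2.1.** Take $L=\{0,1\}$, with positive connectives $\vee,\wedge$ and default connective $\neg$. This gives the usual notions. With the three-element chain and the strong Kleene connectives, the stable models are the stable partial models of [18].

**Example 2.2.** In *weak Kleene logic*, $L=\{0,1,u\}$. The connectives $\vee,\wedge,\neg$ are classical on $\{0,1\}$, and they return $u$ whenever some argument is $u$. This is a truth space with the order $0<1<u$. Its conjunction is not the meet, and its negation is not antitone.

## 3 Firm Trap Spaces

Throughout this section, $L$ is a finite join-semilattice and $B$ is a set. We fix a set $\mathcal H$ of maps $L\to L$ that is closed under composition and contains the identity, the constant maps, and all maps $x\mapsto x\vee w$.

**Definition 3.1.** A map $h\colon L\to L$ is a *Liar* iff there is a set $Y\subseteq L$ such that, for all $x\in L$, $h(x)\in Y$ iff $x\notin Y$.

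A Liar has no fixed point, and its odd powers are Liars.

For $J\subseteq B$, let $I[J{:=}x]$ be the interpretation that equals $x$ on $J$ and agrees with $I$ elsewhere. For an operator $F\colon L^B\to L^B$, we write $F_a(I)$ for $F(I)(a)$.

**Definition 3.2.** The operator $F$ is *$\mathcal H$-local* iff the map $x\mapsto F_a(I[J{:=}x])$ belongs to $\mathcal H$ for all $a\in B$, $J\subseteq B$ and $I\in L^B$.

We fix an $\mathcal H$-local operator $F$. A *box* is a product $X=\prod_{a\in B}X_a$ of non-empty subsets of $L$. Let $\Phi(X)$ be the box whose $a$-th component is the closure of $F_a(X)$ under binary joins. For boxes $X$ and $Z$, let $X\vee Z$ be the box with components $\{x\vee z\mid x\in X_a,\ z\in Z_a\}$.

**Definition 3.3.** A *trap space* is a box $C$ with $F(C)\subseteq C$ whose components are closed under $\vee$. A box $D$ is *recurrent* iff $D\subseteq\Phi(D)$.

For two truth values and $F=F_P$ (resp. $T_P$), these are the stable (resp. supported) trap spaces of [21]. In weak Kleene logic, the program $\{p\leftarrow\neg p\}$ has the minimal trap space $\{0,1\}$, which misses the unique model $p=u$. We must therefore restrict the ways in which a trap space may shrink.

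**Definition 3.4.** Let $D$ be a box and $W\subseteq L$. A *link in $W$* (w.r.t. $D$) is a pair $(h(v),h(v'))$, where $h\in\mathcal H$, $h(L)\subseteq W$, and $v,v'\in D_b$ for some $b\in B$. Let $\sim_W$ be the equivalence relation on $W$ generated by these links.

The box $D$ is *anchored in* a box $X$ iff $D\subseteq X$ and each $D_a$ lies in a single class of $\sim_{X_a}$. A trap space $C$ is *firm* iff every recurrent box $D\subseteq C$ is anchored in $C$.

The essential requirement is that $h$ maps *all* of $L$ into $W$. It will allow us to turn a local oscillation into a Liar on the whole of $L$.

**Example 3.1.** With two truth values, every trap space is firm. In weak Kleene logic, let $\mathcal H$ consist of the maps that are constant or fix $u$. Every member of $\mathcal H$ with image in $\{0,1\}$ is constant. Hence the trap space $\{0,1\}$ of $\{p\leftarrow\neg p\}$ is not firm, whereas $\{u\}$ is.

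We first list the operations that preserve anchoring.

**Lemma 3.1.** Let $D$ be anchored in $X$.

1. If $D$ is recurrent, then $D$ is anchored in $\Phi(X)$.
2. If $Z$ is a box containing $D$, then $D$ is anchored in $X\vee Z$.
3. $D$ is anchored in every box containing $X$. It is also anchored in the intersection of any non-empty chain of boxes in each of which it is anchored.

Together with Zorn's lemma, this gives:

**Proposition 3.1.** $F$ has a minimal firm trap space. Every minimal firm trap space $C$ satisfies $\Phi(C)=C$ and is anchored in itself.

For the next two lemmas, we fix a minimal firm trap space $C$ and study the relations that $F$ preserves on it.

**Definition 3.5.** An *invariant relation* of arity $m\ge1$ is a family $R$ of non-empty sets $R_a\subseteq C_a^m$, each closed under coordinatewise joins, with the following property. If $I_1,\dots,I_m\in C$ and $(I_1(b),\dots,I_m(b))\in R_b$ for all $b$, then $(F_a(I_1),\dots,F_a(I_m))\in R_a$ for all $a$.

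The relation is *full* iff $R_a=C_a^m$ for all $a$. For $m\ge2$, its *center* is the family $Z_a=\{x\in C_a\mid \{x\}\times C_a^{m-1}\subseteq R_a\}$.

The following lemma is the key step. It applies however many atoms a single $F_a$ depends on.

**Lemma 3.2.** Let $R$ be an invariant relation of arity $m$.

1. If each $R_a$ is upward closed in $C_a^m$, then $R$ is full.
2. If $m\ge2$, each $R_a$ contains the constant tuples of $C_a^m$, and each component of the center is non-empty, then $R$ is full.

Let $\Sigma=\{C_a\mid a\in B\}$, which is a finite set. For $V,W\in\Sigma$, an *arrow* $V\to W$ is a map $g\in\mathcal H$ with $g(V)\subseteq W$. Lemma 3.2 forces the arrows to connect all points of a suitable quotient of $C$.

**Lemma 3.3.** Suppose that $C$ is not a singleton. Then there are equivalence relations $\theta_V$ on the sets $V\in\Sigma$, with quotients $\overline V$, such that:

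1. some $\overline V$ has at least two elements, and every arrow $V\to W$ induces a map $\overline V\to\overline W$;
2. for all $V,W\in\Sigma$, all distinct $v,v'\in\overline V$ and all $w,w'\in\overline W$, there is a finite sequence from $w$ to $w'$ whose steps have the form $(g(v),g(v'))$ for arrows $g\colon V\to W$.

Combining this with the fact that $C$ is anchored in itself, we obtain the fixed point theorem.

**Theorem 3.1 (main result).** Let $L$ be a finite join-semilattice, let $\mathcal H$ be as above, and let $F\colon L^B\to L^B$ be $\mathcal H$-local. If $\mathcal H$ contains no Liar, then the minimal firm trap spaces of $F$ are exactly the singletons of its fixed points. In particular, $F$ has a fixed point.

## 4 Relationships between Liars and Stable Classes

We now fix a truth space $\mathbf L$. Under $F_P$, a positive connective acts at once, whereas a default connective reads the previous interpretation. It is therefore natural to grade truth functions by their delay.

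**Definition 4.1.** For $m\ge0$, let $H_m$ be the least set of maps $L\to L$ that contains the constant maps, is closed under pointwise application of the positive connectives, and contains:

- the identity, if $m=0$;
- every map $\nu(h_1,\dots,h_r)$ with $\nu$ a default connective and $h_1,\dots,h_r\in H_{m-1}$, if $m>0$.

A map has *depth $m$* iff it belongs to $H_m$. A map is *definable* iff it is obtained from the identity and the constant maps by arbitrary connectives.

Thus a map has depth $m$ iff it is given by a formula in which every occurrence of the variable lies under exactly $m$ default connectives. A map may have several depths or none. Maps of depth $0$ are monotone, so they have fixed points and are not Liars.

**Lemma 4.1.** We have $H_m\circ H_l\subseteq H_{m+l}$. Moreover, let $P$ be a program and $\gamma\colon L\to L^B$ a map. If all coordinates of $\gamma$ belong to $H_m$, then all coordinates of $F_P\circ\gamma$ belong to $H_{m+1}$.

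Conversely, every map of depth $d$ can be computed by a program with delay exactly $d$.

**Lemma 4.2.** Let $h\in H_d$ and let $p,q$ be atoms, not necessarily distinct. There is a finite set of rules $[q\Leftarrow_d h(p)]$, whose heads are $q$ and fresh atoms, with the following property. If $P$ has exactly these rules for these heads, then every orbit of $F_P$ satisfies $I_{t+d}(q)=h(I_t(p))$ for all $t$.

Applying Theorem 3.1 to $F_P^k$ now gives an exact criterion for each period.

**Theorem 4.1 (main result).** Let $\mathbf L$ be a truth space and $k\ge1$. The following are equivalent:

1. every program over $\mathbf L$ has a strict stable class of size dividing $k$;
2. every finite ground program over $\mathbf L$ has a strict stable class of size dividing $k$;
3. no Liar has a depth divisible by $k$.

## 5 Existence Results

Theorem 4.1 leaves open whether classes might always exist without a common period. We show that this cannot happen.

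**Definition 5.1.** The *exponent* $\alpha(\mathbf L)$ is the least $\alpha\ge0$ such that no Liar has a depth divisible by $2^\alpha$. It is $\infty$ if there is no such $\alpha$.

**Theorem 5.1 (main result).** Let $\mathbf L$ be a truth space. Its exponent is computable from the tables of the connectives.

1. Suppose that $\alpha(\mathbf L)<\infty$, and let $k\ge1$. Then every program has a strict stable class of size dividing $k$ iff $2^{\alpha(\mathbf L)}$ divides $k$.
2. Suppose that $\alpha(\mathbf L)=\infty$. Then some finite first-order program, with one constant symbol and one unary function symbol, has no stable class.

For the supported dynamics, allowing oscillation gives no additional guarantee of existence.

**Theorem 5.2 (main result).** For a truth space $\mathbf L$, the following are equivalent:

1. every program has a stable model, i.e., $\alpha(\mathbf L)=0$;
2. every program has a supported model;
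3. every finite first-order program has a supported class;
4. every definable map has a fixed point;
5. no definable map is a Liar.

In particular, the two-valued program
$$q(s(X))\leftarrow q(X);\qquad r\leftarrow q(X);\qquad q(o)\leftarrow{\sim}r$$
has no supported class, as the proof of Theorem 5.2 shows. This is essentially McGee's paradox [17]. It contradicts the existence of supported classes asserted in [11, Proposition 5.6] and [21, Section 5]. The argument in [21] applies Zorn's lemma to arbitrary non-empty invariant sets, but a decreasing chain of such sets can have an empty intersection. Boxes do not have this defect, because their components are finite.

Theorem 3.1 also answers the propositional fixed point problem of [8, 16] for all finite schemes with a semilattice disjunction, even when infinite disjunctions are allowed.

**Corollary 5.1.** Let $L$ be a finite set with finitary operations, one of which is a semilattice operation $\vee$. Consider systems of equations $x_a=\bigvee\Gamma_a$ for $a\in B$, where each $\Gamma_a$ is a non-empty set of terms in these variables with constants from $L$. All such systems are solvable iff every one-variable term with constants has a fixed point.

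The following examples show that every exponent occurs.

**Example 5.1** ($\alpha=0$). Extend weak Kleene logic by a default connective ${\downarrow}$ with ${\downarrow}u=1$ and ${\downarrow}0={\downarrow}1=0$, in the spirit of [9]. All connectives preserve the partition $\{\{0,1\},\{u\}\}$. By induction on formulas, every definable map either fixes $u$ or is constant on $\{0,1\}$ with a value in $\{0,1\}$. Hence every program has a stable model.

No partial order $\sqsubseteq$ with a least element makes all these connectives monotone. Indeed, the least element would be fixed by $\neg$, so it would be $u$. Applying ${\downarrow}$ to $u\sqsubseteq0$ gives $1\sqsubseteq0$, and applying $\neg$ then gives $0\sqsubseteq1$.

**Example 5.2** ($1\le\alpha<\infty$). Let $n=2^{\alpha-1}$ and $L=\{0,1\}^n$. Take coordinatewise $\vee$ and $\wedge$ as positive connectives, and the default connective
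$$\nu(x_1,\dots,x_n)=(1-x_n,x_1,\dots,x_{n-1}).$$
By induction, each coordinate of a map in $H_m$ is constant or equals the same coordinate of $\nu^m$. Since $\nu^{2n}$ is the identity, maps of depth divisible by $2n$ are monotone. The map $\nu^n$ is complementation, which is a Liar of depth $n$. So the exponent is $\alpha$. The case $n=1$ is classical logic.

**Example 5.3** ($\alpha=\infty$). Extend classical logic by double default negation, as in programs with nested expressions [15]. This adds the identity as a default connective, so $\neg$ has every positive depth. Hence the theorem of [1] fails for such programs.

Two assumptions deserve comment. First, the programs that witness non-existence may contain truth values in their bodies. The existence statements also cover programs that do not.

Second, $L$ must be finite. In Łukasiewicz logic on $[0,1]$, every definable map is continuous and so has a fixed point. Let $x\oplus y=\min(1,x+y)$ and $\neg x=1-x$. The program
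$$q(o)\leftarrow p;\qquad q(s(X))\leftarrow q(X)\oplus p;\qquad r\leftarrow q(X);\qquad p\leftarrow\neg r$$
has no supported model, since $r=1$ if $p>0$ and $r=0$ if $p=0$ (cf. [19]).

## 6 Conclusion

We have shown that, over a finite truth space with a semilattice disjunction, one computable invariant decides the consistency of the stable and supported semantics, in both their model-theoretic and dynamical forms. Table 1 summarizes the results.

| Exponent | All programs have stable models, supported models, supported classes | All programs have stable classes | Example |
|---|---|---|---|
| $0$ | yes | yes, of size $1$ | weak Kleene logic with ${\downarrow}$ |
| $1\le\alpha<\infty$ | none of the three | yes, of size dividing $2^\alpha$ | classical logic ($\alpha=1$) |
| $\infty$ | none of the three | no | double default negation |

*Table 1: Summary of the existence results of Section 5.*

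Trap spaces give a complete method for these existence questions. Whenever a model or a period is guaranteed for all programs, a minimal firm trap space of the corresponding operator provides it.

We leave open the complexity of computing the exponent, and its largest finite value for a given number of truth values. Other natural directions are infinite truth spaces, where a criterion must take limits of definable maps into account, and programs with disjunctive heads.

## A Detailed Proofs

We start with the consequence of locality that is used below.

**Lemma A.1.** Let $X$ be a box, $I,I'\in X$ and $a\in B$. There is a finite sequence from $F_a(I)$ to $F_a(I')$ whose steps have the form $(g(I(b)),g(I'(b)))$, where $b\in B$, $g\in\mathcal H$ and $g(X_b)\subseteq F_a(X)$.

*Proof.* Partition $B$ into finitely many blocks according to the triple $(X_b,I(b),I'(b))$. Pass from $I$ to $I'$ by changing one block at a time. Every intermediate interpretation $K$ lies in $X$. When the block $J$ is changed, take any $b\in J$ and $g(x)=F_a(K[J{:=}x])$. ∎

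### Proof of Lemma 3.1

Composing links with a map $g\in\mathcal H$ gives the following rule:
$$\text{if } g(W)\subseteq W' \text{ and } x\sim_W y,\text{ then } g(x)\sim_{W'}g(y).\tag{1}$$

(1) We have $D\subseteq\Phi(D)\subseteq\Phi(X)$. Fix $a$ and let $W=\Phi(X)_a$. For $I,I'\in D$, we have $I(b)\sim_{X_b}I'(b)$ for all $b$. By Lemma A.1 and rule (1), $F_a(I)\sim_W F_a(I')$. So $F_a(D)$ lies in one class of $\sim_W$.

This class is closed under joins. Indeed, if $x\sim_W y$, then rule (1) for the map $z\mapsto z\vee x$ gives $x\sim_W y\vee x$. Hence the class contains $\Phi(D)_a$, which contains $D_a$.

(2) By idempotence, $D\subseteq X\vee Z$. Let $v,v'\in D_a$ and $W=(X\vee Z)_a$. Since $v\in Z_a$, the map $x\mapsto x\vee v$ sends $X_a$ into $W$. By rule (1), $v\sim_W v'\vee v$. Symmetrically, $v'\sim_W v\vee v'$.

(3) The first claim is rule (1) for the identity. For the second, each component of the intersection equals the same component of some member of the chain, because $L$ is finite. ∎

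### Proof of Proposition 3.1

The box $L^B$ is a firm trap space, because the identity belongs to $\mathcal H$. The intersection of a chain of firm trap spaces is a trap space, and it is firm by Lemma 3.1(3). Zorn's lemma gives a minimal one.

Let $C$ be any minimal firm trap space. Then $\Phi(C)\subseteq C$, so $\Phi(C)$ is a trap space. It is firm by Lemma 3.1(1). Hence $\Phi(C)=C$. In particular, $C$ is recurrent, and so it is anchored in itself. ∎

### Proof of Lemma 3.2

Let $\top_a$ be the greatest element of $C_a$.

We first show that, for $m\ge2$, a center $Z$ with non-empty components is a trap space. Each $Z_a$ is closed under joins, because $R_a$ is. Let $I\in Z$. By invariance, the set $\{\bar y\mid(F_a(I),\bar y)\in R_a\}$ contains $F_a(C)^{m-1}$. This set is closed under joins, so it contains $\Phi(C)_a^{m-1}=C_a^{m-1}$. Hence $F_a(I)\in Z_a$.

(1) We use induction on $m$. If $m=1$, then $R$ is a trap space and $C\vee R=R$. By Lemma 3.1(2), $R$ is firm. Hence $R=C$.

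Let $m>1$. The family $\{\bar y\mid(\top_a,\bar y)\in R_a\}$ is non-empty, upward closed and invariant, so it is full by induction. Thus $\top_a\in Z_a$ for all $a$. The center $Z$ is then an upward closed trap space. By the case $m=1$, $Z=C$, and so $R$ is full.

(2) It suffices to show that the trap space $Z$ is firm, since then $Z=C$. Let $D\subseteq Z$ be recurrent. Define the monotone operator
$$\Psi(X)=\Phi(X)\vee Z.$$
Consider the boxes $X\subseteq C$ such that $\Psi(X)\subseteq X$ and $D$ is anchored in $X$. The box $C$ is one of them. By Lemma 3.1(3) and Zorn's lemma, there is a minimal one, say $X$. By Lemma 3.1(1) and (2), $\Psi(X)$ is such a box too. Hence $X=\Psi(X)$.

For $z\in Z_a$ and $\bar y'\in C_a^{m-1}$, we have $(z,\bar y')\in R_a$. Taking a join gives:
$$\text{if }(x,\bar y)\in R_a\text{ and }\bar y\le\bar y',\text{ then }(x\vee z,\bar y')\in R_a.\tag{2}$$
Define
$$Y_a=\{\bar y\in C_a^{m-1}\mid (x,\bar y)\in R_a\text{ for all }x\in X_a\}.$$

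Since $X=\Phi(X)\vee Z$, every $x\in X_a$ satisfies $x=x\vee z$ for some $z\in Z_a$. So rule (2) shows that $Y_a$ is upward closed. Applied to the constant tuple $(x,\dots,x)$, it also shows that $(\top_a,\dots,\top_a)\in Y_a$.

Next, $Y$ is invariant. Let $I_2,\dots,I_m\in C$ satisfy $(I_2(b),\dots,I_m(b))\in Y_b$ for all $b$, and put $\bar y=(F_a(I_2),\dots,F_a(I_m))$. By invariance of $R$, we have $(F_a(I),\bar y)\in R_a$ for all $I\in X$. By closure under joins, $(x,\bar y)\in R_a$ for all $x\in\Phi(X)_a$. By rule (2), the same holds for all $x\in\Psi(X)_a=X_a$. Hence $\bar y\in Y_a$.

By part (1), $Y$ is full, which means that $X\subseteq Z$. Since $D$ is anchored in $X$, it is anchored in $Z$. ∎

### Proof of Lemma 3.3

Call a family of relations $R_V\subseteq V^m$, for $V\in\Sigma$, *compatible* iff:

- each $R_V$ contains the constant tuples of $V^m$;
- the family $(R_{C_a})_{a\in B}$ is an invariant relation;
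- every arrow $V\to W$ maps $R_V$ into $R_W$.

We use two observations.

(a) A family of quasi-orders that is preserved by all arrows is compatible. Closure under joins follows from transitivity and the arrows $x\mapsto x\vee w$. Invariance follows from transitivity and Lemma A.1 with $X=C$.

(b) A family defined from compatible families by conjunction and existential quantification, using the same formula for every $V$, is compatible. To check invariance, choose witnesses at every atom. They form interpretations in $C$, and applying $F$ to them gives the required witnesses. Joins and arrows are treated in the same way.

Let $\theta$ be maximal among the compatible families of equivalence relations that are not full. It exists because equality is such a family. This gives item 1. Each $\overline V$ is a join-semilattice. We call a family of relations on the quotients compatible iff its preimage is. Lemma 3.2(2) applies to these families through their preimages.

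**Claim.** The only compatible families of quasi-orders on the quotients are equality and the full family.

Suppose that $\rho$ is another one. By maximality of $\theta$, the family $\rho\cap\rho^{-1}$ is equality, so each $\rho_V$ is a partial order. Let $N=\max_V|\overline V|$, so that $N\ge2$.

Call a compatible family of arity $m\ge2$ *admissible* iff it is invariant under permutations of coordinates, contains all tuples with two equal entries, and is neither full nor the binary equality family. Its arity is then at most $N$.

An admissible family exists. Indeed, by Lemma 3.2(2), some $\rho_V$ has no least element. So there is a least $l\ge2$ for which the family of $l$-tuples having a common $\rho$-lower bound is not full. By the choice of $l$, this family contains the tuples with two equal entries. If $l=2$, it contains $\rho$. Hence it is admissible.

Choose an admissible family $R$ of the largest possible arity $m$, and maximal under inclusion for this arity. For $l\ge m$, let $R^{(l)}$ consist of the tuples $(y_1,\dots,y_l)$ for which there is an $x$ such that
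$$(x,y_{i_1},\dots,y_{i_{m-1}})\in R\quad\text{whenever } i_1<\dots<i_{m-1}.$$
These families are compatible by (b), and they are invariant under permutations. Taking $x=y_1$ shows that $R\subseteq R^{(m)}$. By maximality, $R^{(m)}$ is full or equals $R$.

*Case 1: $R^{(m)}$ is full.* If $R^{(l)}$ is full, then $R^{(l+1)}$ contains all tuples with two equal entries. It is then full, by the choice of $m$. So $R^{(N)}$ is full. Applying this to a tuple that lists all of $\overline V$ gives an element of the center of $R_V$, for every $V$. This contradicts Lemma 3.2(2).

*Case 2: $R^{(m)}=R$ and $m=2$.* Then $R$ is a family of equivalence relations, contradicting the maximality of $\theta$.

*Case 3: $R^{(m)}=R$ and $m\ge3$.* Choose $V$ such that $R_V$ is not full, and a tuple $\bar y\notin R_V$ that is maximal in the coordinatewise semilattice order. Since $\bar y\notin R^{(m)}_V$, every $x\in\overline V$ can replace some entry of $\bar y$ so that the result is outside $R_V$.

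Take $x=y_i\vee y_j$ with $i\ne j$. Replacing an entry in a position other than $i$ or $j$ gives the join of two tuples with repeated entries, which lies in $R_V$. So the replaced entry is $y_i$ or $y_j$. By maximality of $\bar y$, $x$ equals that entry.

Thus the entries of $\bar y$ form a chain. After permuting them, we may assume that $y_1\le y_2\le y_3$. Then
$$\bar y=(y_1,y_1,y_3,y_4,\dots)\vee(y_1,y_2,y_2,y_4,\dots)\in R_V,$$
a contradiction. This proves the claim.

For item 2, fix distinct $v,v'\in\overline V$. On each $\overline W$, take the reflexive and transitive closure of the pairs $(g(v),g(v'))$, for arrows $g\colon V\to W$. This family is preserved by all arrows, so it is compatible by (a). It contains $(v,v')$, so it is full by the claim. ∎

### Proof of Theorem 3.1

The singleton of a fixed point is clearly a minimal firm trap space. Let $C$ be a minimal firm trap space, and suppose that it is not a singleton. We construct a Liar in $\mathcal H$. Take $\theta$ from Lemma 3.3.

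By Proposition 3.1, $C$ is anchored in itself. Since $\theta$ is not full, some link in a component of $C$ has $\theta$-inequivalent ends. So there are $V,W\in\Sigma$ and $h\in\mathcal H$ such that $h(L)\subseteq W$ and the induced map $\overline V\to\overline W$ is not constant. Choose them so that the image $U=h(\overline V)$ is as small as possible.

Let $\mathcal G$ be the set of maps $h\circ g$, where $g$ is an arrow $W\to V$. It is closed under composition. Each $f\in\mathcal G$ maps $L$ into $W$, and $\overline W$ into $U$. The map $f\circ h$ also sends $L$ into $W$, and its image on $\overline V$ is $f(U)\subseteq U$. By the minimality of $U$:
$$\text{every } f\in\mathcal G\text{ is constant on }U\text{ or permutes }U.\tag{3}$$

*The permutations in (3) act transitively on $U$.* Let $y,z\in U$. Choose $y'\in U\setminus\{y\}$, and $v,v'\in\overline V$ with $h(v)=z\ne h(v')$. By Lemma 3.3(2), there is a sequence from $v$ to $v'$ whose steps have the form $(g(y),g(y'))$ for arrows $g\colon W\to V$. At the first step where the value of $h$ changes, we have $h(g(y))=z\ne h(g(y'))$. By (3), $h\circ g$ permutes $U$, and it sends $y$ to $z$.

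*The set $U$ has two elements.* A power of one of these permutations gives a map $e\in\mathcal G$ that is the identity on $U$. For $w\in\overline W$, the map $x\mapsto e(x\vee w)$ is induced by a member of $\mathcal G$. So it is constant or injective on $U$.

Let $y,z\in U$ be distinct, and let $w\ge y\vee z$. This map takes the value $e(w)$ at both $y$ and $z$. Hence $e(x\vee w)=e(w)$ for all $x\in U$. Starting from $w=y\vee z$ and adding the elements of $U$ one at a time, we get $e(y\vee z)=e(\bigvee U)$.

Suppose that $|U|\ge3$, and let $z\in U$. The map $x\mapsto e(x\vee z)$ takes the value $e(\bigvee U)$ at two distinct points of $U$, so it is constant on $U$. Its value at $z$ is $z$. Hence $z=e(\bigvee U)$ for every $z\in U$, which is absurd.

Thus $U$ consists of two $\theta_W$-classes $W_0$ and $W_1$, and some $f\in\mathcal G$ maps each of them into the other. Moreover, $f^2(L)\subseteq f(W)\subseteq W_0\cup W_1$. Put $Y=\{x\in L\mid f^2(x)\in W_0\}$. Then
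$$f(x)\in Y\iff f^3(x)\in W_0\iff f^2(x)\in W_1\iff x\notin Y.$$
So $f$ is a Liar in $\mathcal H$, a contradiction. Hence $C$ is a singleton, and its element is a fixed point of $F$. The last assertion follows from Proposition 3.1. ∎

### Proof of Lemma 4.1

The inclusion follows by substituting a formula of depth $l$ for the variable of a formula of depth $m$.

For the second claim, define $K_\beta\colon L\to L^B$ by transfinite recursion. Let $K_0(x)$ be constantly $0$, let $K_{\beta+1}(x)=T_{P^{\gamma(x)}}(K_\beta(x))$, and take joins at limit ordinals. For large $\beta$, we have $K_\beta=F_P\circ\gamma$.

As a function of $x$, the value of a literal under $\gamma(x)$ belongs to $H_{m+1}$. The set $H_{m+1}$ contains the constant maps and is closed under positive connectives. Being finite, it is also closed under arbitrary pointwise joins. By induction, all coordinates of every $K_\beta$ belong to $H_{m+1}$. ∎

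### Proof of Lemma 4.2

On an orbit of $F_P$, we have $I_t=T_{P^{I_{t-1}}}(I_t)$. So if $a\leftarrow\varphi$ is the only rule for $a$, then $I_t(a)$ is the value of $\varphi$ with its literals read at time $t-1$ and its other atoms read at time $t$.

We use induction on $d$. If $d=0$, then $h$ is given by a body $\varphi(p)$ without literals, and we take the rule $q\leftarrow\varphi(p)$.

If $d>0$, then $h$ is a positive combination of constants and maps $\nu(h_1,\dots,h_r)$ with $h_i\in H_{d-1}$. For each $h_i$ that occurs, take a fresh atom $q_i$ and the rules $[q_i\Leftarrow_{d-1}h_i(p)]$. Give $q$ a single rule, whose body is the same combination of constants and literals $\nu(q_1,\dots,q_r)$. ∎

### Proof of Theorem 4.1

The implication $1\Rightarrow2$ is trivial.

$2\Rightarrow3$. Let $h\in H_d$, where $k$ divides $d$. The finite program $[p\Leftarrow_d h(p)]$ has an orbit with $I_{t+k}=I_t$ for all $t$. By Lemma 4.2, $I_0(p)=I_d(p)=h(I_0(p))$. So $h$ has a fixed point and is not a Liar.

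$3\Rightarrow1$. Let $\mathcal H=\bigcup_{j\ge0}H_{jk}$. By Lemma 4.1, it is closed under composition. It contains the identity, the constant maps and the maps $x\mapsto x\vee w$, and it contains no Liar.

The coordinates of a map $x\mapsto I[J{:=}x]$ belong to $H_0$. Applying Lemma 4.1 $k$ times shows that $F_P^k$ is $\mathcal H$-local. By Theorem 3.1, $F_P^k$ has a fixed point. ∎

### Proof of Theorem 5.1

The set $H_{m+1}$ is a computable function of $H_m$, and there are finitely many sets of maps $L\to L$. So the sequence $(H_m)$ is eventually periodic, and we can compute its preperiod and its period. Choose $d\ge1$ with $H_{jd}=H_d$ for all $j\ge1$.

Write $k=2^ic$ with $c$ odd. If a Liar $h$ has a depth divisible by $2^i$, then $h^c$ is a Liar with a depth divisible by $k$. The converse is trivial. Hence no Liar has a depth divisible by $k$ iff $i\ge\alpha(\mathbf L)$.

Item 1 now follows from Theorem 4.1. Also, $\alpha(\mathbf L)=\infty$ iff $H_d$ contains a Liar. Otherwise, eventual periodicity lets us test each $i$ in turn. So the exponent is computable.

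For item 2, let $h\in H_d$ be a Liar. The set $H_d$ is closed under composition, since $H_{2d}=H_d$. Choose an even $n\ge2$ such that $e=h^n$ is idempotent, and let $g=h^{n+1}$. Then $e,g\in H_d$, $e\circ g=g$, and $g$ is a Liar. Let $P$ consist of
$$[q(s(X))\Leftarrow_d e(q(X))],\qquad r\leftarrow q(X),\qquad [q(o)\Leftarrow_d g(r)],$$
where the fresh atoms in the first group carry the argument $X$.

Suppose that $F_P$ has an orbit. Write $x_t=I_t(q(o))$ and $r_t=I_t(r)$. By Lemma 4.2, $x_t=g(r_{t-d})$, and hence $e(x_t)=x_t$. The same lemma gives $I_t(q(s^j(o)))=x_{t-jd}$ for all $j\ge0$. Therefore
$$r_t=\bigvee_{j\ge0}x_{t-jd}.$$

The sequence $r_0\ge r_{-d}\ge r_{-2d}\ge\cdots$ is eventually constant. Say $r_{-jd}=w$ for all $j\ge j_0$. Then $x_{-jd}=g(w)$ for all $j\ge j_0$, and so $w=r_{-j_0d}=g(w)$. This is impossible, because $g$ is a Liar. Hence $P$ has no stable class. ∎

### Proof of Theorem 5.2

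The implications $1\Rightarrow2\Rightarrow3$ and $4\Rightarrow5$ are immediate. The implication $5\Rightarrow1$ is Theorem 4.1 with $k=1$.

For $3\Rightarrow4$, let $h$ be definable. Take the rules $q(s(X))\leftarrow q(X)$ and $r\leftarrow q(X)$. Add finitely many rules that evaluate a formula for $h$ at $r$, one connective at a time, with a fresh atom for each proper subformula and with $q(o)$ for the whole formula. By item 3, the operator $T_P$ of this program has an orbit.

Write $x_t=I_t(q(o))$. Then $I_t(r)=\bigvee_{t'<t}x_{t'}$. Since $L$ is finite, this join has a constant value $w$ for all sufficiently small $t$. By induction on subformulas, $x_t=h(w)$ for all sufficiently small $t$. Hence $w=h(w)$. ∎

### Proof of Corollary 5.1

Necessity is trivial. For sufficiency, let $\mathcal H$ be the set of one-variable term functions with constants. It satisfies the assumptions of Section 3 and contains no Liar. Being finite, it is closed under non-empty pointwise joins. So the operator given by the right-hand sides of the system is $\mathcal H$-local, and Theorem 3.1 applies. ∎
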